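# The Law of Transportation Distances on the Circle

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Monge-Kantorovich distance of order $\lambda\ge1$ between the uniform distribution on the circle and $n$ points sampled from it. After multiplication by $\sqrt n$, this distance converges in law to a variable $M_\lambda$. The law of $M_2^2$ is Watson's. We determine the law for every $\lambda$ through a trace formula, and we find both tails with their exact constants. For the Circular Earth Mover's Distance ($\lambda=1$), the law is expressed with the Airy function and all moments are given by a recursion. In particular,
$$\mathbb E M_1=\frac{\pi-2}{\sqrt{8\pi}},\qquad \mathbb E M_1^2=1-\frac{2\sqrt2}3,\qquad \mathbb P(M_1>x)\sim\frac{2\sqrt3}{\pi}\,e^{-24x^2}.$$
We also compute the mean distance between finite samples, and show that it is largest for the uniform distribution.

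## 1 Introduction

For a convex cost, optimal transportation on the circle reduces to transportation on an interval once the circle has been cut at the right place. Delon, Rabin and Gousseau [RDG11] prove this for discrete distributions; see [DSS10] for general measures and [WPMK86, CM95] for the linear cost. They then compare histograms of hues and orientations with the Circular Earth Mover's Distance (CEMD), which is the $L^1$ distance between the cumulative histograms after subtraction of a median.

Histograms are built from samples, so even two histograms with the same source are at a positive distance. What is the law of this distance? The difficulty is that the optimal cut depends on the whole sample.

On an interval the question is classical. The rescaled Earth Mover's Distance tends to $\int_0^1|B|$, where $B$ is a Brownian bridge. The law of this area was found in [Cif75, She82, Ric82, JK83], and its upper tail in [Tol00]. Related areas are treated in [PW96, Jan07], and the tails of $L^\lambda$ norms in [BM91, Fat03].

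On the circle, the orders $2$ and $\infty$ lead to the statistics of Watson [Wat61] and Kuiper [Kui60]. For the CEMD, Hundrieser, Klatt and Munk [HKM21] identify the limit as $\min_\alpha\int|B-\alpha|$ and base a test of uniformity on it. To our knowledge, the law of this limit has so far been accessible only by simulation, and no exact law or exact tail was known for an order other than $2$ and $\infty$. We obtain them here for all finite orders.

***Outline.*** Section 2 states the results and explains the ideas behind them. Section 3 compares the optimal cut with a fixed cut. Complete proofs are in Appendix A.

## 2 Random Monge-Kantorovich distances on the circle

### 2.1 Definitions

Let $S^1=\mathbb R/\mathbb Z$, with geodesic distance $d$. We write $\mathrm{MK}_\lambda$ for the distance associated with the cost $d^\lambda$, where $1\le\lambda<\infty$. If $f$ and $g$ have cumulative distribution functions $F$ and $G$, then [RDG11, DSS10]
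$$\mathrm{MK}_\lambda(f,g)=\inf_\alpha\|F^{-1}-(G-\alpha)^{-1}\|_\lambda,\qquad \mathrm{CEMD}(f,g):=\mathrm{MK}_1(f,g)=\inf_\alpha\|F-G-\alpha\|_1. \tag{1}$$

Let $g$ be uniform, and let $f_n$ be the empirical distribution of $n$ independent points with law $g$. Then $(G-\alpha)^{-1}(t)=t+\alpha$. Since the uniform quantile process converges to the standard Brownian bridge $B$,
$$\sqrt n\,\mathrm{MK}_\lambda(f_n,g)\ \longrightarrow\ M_\lambda:=\min_{\alpha\in\mathbb R}\|B-\alpha\|_{L^\lambda[0,1]}\quad\text{in law.}$$

### 2.2 Convex powers of the distance

Put $V(x)=|x|^\lambda$. For $s>0$ and real $\varepsilon$, let
$$Z_s(\varepsilon)=\operatorname{Tr}\exp\Big(\tfrac12\tfrac{d^2}{dx^2}-sV-\varepsilon V'\Big).$$
Let $E$ be the lowest eigenvalue of $H=-\frac12\frac{d^2}{dx^2}+V$ on $L^2(\mathbb R)$, with normalized eigenfunction $\varphi$. Set $\kappa=\int\varphi^2V''$, where $V''=2\delta_0$ if $\lambda=1$. Finally, write $\beta(a)=\int_0^1t^{a-1}(1-t)^{-1/2}dt$.

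**Theorem 1.** *Let $1\le\lambda<\infty$.*

*(i) The function $Z_s$ extends to an entire function, and*
$$\mathbb E\,e^{-sM_\lambda^\lambda}=\frac{s}{\sqrt{2\pi}}\int_{\mathbb R}\frac{Z_s(0)-Z_s(iy)}{y^2}\,dy .$$

*(ii) As $x\to\infty$, we have $\mathbb P(M_\lambda>x)\sim C_\lambda e^{-\Lambda x^2/2}$, where*
$$\Lambda=\frac8\lambda\Big(1+\frac\lambda2\Big)^{\frac2\lambda-1}\beta\big(\tfrac1\lambda\big)^2,\qquad
C_\lambda=\frac1\pi\sqrt{\frac{(3\lambda-2)(\lambda+2)}{\lambda}\,\beta\big(\tfrac1\lambda\big)\,\beta\big(2-\tfrac1\lambda\big)} .$$

*(iii) Let $b=2/(\lambda+2)$ and $\tau=(bE)^{2/\lambda}$. As $x\to0$,*
$$\mathbb P(M_\lambda\le x)\sim\sqrt{\frac{\kappa\tau}{2\pi Eb(1-b)}}\;\frac1x\,\exp\Big(-\frac{(1-b)E\tau}{x^2}\Big).$$

***Idea of the proof.*** If $A$ is convex and coercive, the maximum of $e^{-A}$ is half its total variation. This replaces the minimum over cuts by an integral over Brownian loops, and leads to (i) and (iii). For (ii), the most likely paths with large $M_\lambda$ are the rotations of a single wave. The spectrum of the second variation at this wave is explicit, and its determinant telescopes to $1/(3\lambda-2)$.

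For $\lambda=2$ we have $Z_s(iy)=e^{-y^2/s}/(2\sinh\sqrt{s/2})$. The theorem then gives the transform $\sqrt{s/2}/\sinh\sqrt{s/2}$ and the tails $2e^{-2\pi^2x^2}$ and $\sqrt{2/\pi}\,x^{-1}e^{-1/(8x^2)}$. All three agree with Watson's law.

### 2.3 The Circular Earth Mover's Distance

For $\lambda=1$ the law has a more explicit description. Let $\Phi=-\mathrm{Ai}'/\mathrm{Ai}$. Starting from $c_1=\frac14$ and $R_0(\theta)=1/\cos\theta$, define
$$c_k=\frac{3k-4}4c_{k-1}+\frac12\sum_{j=1}^{k-1}c_jc_{k-j},\qquad
R_k(\theta)=\frac1{\cos\theta}\sum_{j=1}^kc_j\cos\big((3j-1)\theta\big)R_{k-j}(\theta).$$

**Theorem 2.** *For every $r>0$,*
$$\int_0^\infty e^{-rT}\,\frac{1-\mathbb E\,e^{-\sqrt2\,T^{3/2}M_1}}{T^{3/2}}\,dT=\frac1{\sqrt\pi}\int_{\mathbb R}\left(\frac1{\operatorname{Re}\sqrt{r+iy}}-\frac1{\operatorname{Re}\Phi(r+iy)}\right)dy. \tag{2}$$
*The law of $M_1$ is determined by its moments, which for $k\ge1$ are*
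$$\mathbb E M_1^k=\frac{2^{1-k/2}\,k!}{\sqrt\pi\;\Gamma\big(\frac{3k-1}2\big)}\int_{-\pi/4}^{\pi/4}(\cos2\theta)^{\frac{3(k-1)}2}R_k(\theta)\,d\theta. \tag{3}$$
*In particular,*
$$\mathbb E M_1=\frac{\pi-2}{\sqrt{8\pi}},\qquad \mathbb E M_1^2=1-\frac{2\sqrt2}3,\qquad \mathbb E M_1^3=\frac{25\pi-76}{64\sqrt{2\pi}} .$$
*If $a_1'=-1.01879\ldots$ is the largest zero of $\mathrm{Ai}'$, then*
$$\mathbb P(M_1>x)\underset{x\to\infty}\sim\frac{2\sqrt3}\pi e^{-24x^2},\qquad
\mathbb P(M_1\le x)\underset{x\to0}\sim\frac1{\sqrt\pi\,x}\exp\Big(-\frac{2|a_1'|^3}{27x^2}\Big). \tag{4}$$

***Idea of the proof.*** A cut is optimal when the bridge started there is positive for exactly half of the time. By rotation invariance, $M_1$ therefore has the law of $\int|B|$ conditioned on this event. The conditioning is carried out by a Fourier inversion, which is the integral over $y$ in (2).

### 2.4 Discrete histograms and finite samples

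The mean can also be computed before passing to the limit.

**Theorem 3.** *(i) Let $f,g$ be random normalized histograms on $N$ equally spaced points of $S^1$. Suppose that the differences $f[i]-g[i]$ are exchangeable, and let $S_k$ be the sum of the first $k$ of them. Then*
$$\mathbb E\,\mathrm{CEMD}(f,g)=\sum_{k=1}^{N-1}\frac{\mathbb E|S_k|}{2\max(k,N-k)} .$$

*(ii) Let $f_n,g_n$ be the empirical distributions of two independent samples of size $n$ from the same law on $S^1$. With $p_n=4^{-n}\binom{2n}n$,*
$$\mathbb E\,\mathrm{CEMD}(f_n,g_n)\le\frac1{2n}\Big(\frac1{p_n}-(2n+1)p_n\Big),$$
*and equality holds for the uniform law.*

The right-hand side in (ii) is equivalent to $\sqrt{2/n}\,(\pi-2)/\sqrt{8\pi}$. Its proof is combinatorial, so it gives an independent check of $\mathbb EM_1$.

## 3 How much does the optimal cut save?

Cutting the circle at a fixed point gives the ordinary Earth Mover's Distance. The table compares the two limits. The values for the fixed cut are taken from [She82, Tol00].

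| | Fixed cut | Optimal cut |
|---|---|---|
| Mean | $\sqrt{\pi/32}\approx0.3133$ | $(\pi-2)/\sqrt{8\pi}\approx0.2277$ |
| Second moment | $7/60\approx0.1167$ | $1-2\sqrt2/3\approx0.0572$ |
| Upper tail | $e^{-6x^2}/(\sqrt{6\pi}\,x)$ | $(2\sqrt3/\pi)\,e^{-24x^2}$ |

Optimizing the cut multiplies the mean sampling error by $2-4/\pi\approx0.727$. The gain is larger for rare events, since extreme upper quantiles are asymptotically halved.

Formula (4) also calibrates the uniformity test of [HKM21] at small levels $\delta$, where simulation is expensive. The threshold
$$x_\delta=\sqrt{\tfrac1{24}\log\tfrac{2\sqrt3}{\pi\delta}}$$
satisfies $\mathbb P(M_1>x_\delta)/\delta\to1$ as $\delta\to0$. Theorem 1(ii) does the same for every order $\lambda$.

## 4 Conclusion

We have determined the limit law of the distances $\mathrm{MK}_\lambda$ under uniform sampling, together with exact equivalents of both tails. For the CEMD, all moments are explicit. The arguments rely on rotation invariance. For other sampling laws we obtain only the sharp bound of Theorem 3(ii), and an exact description remains open.

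## Appendix A: Proofs of the theorems

### A.1 Introduction

Let $B^T$ be the Brownian bridge of duration $T$. We use two groups of standard facts.

*Feynman–Kac formula* [Sim79]. Let $W$ be locally bounded and bounded below. The kernel of $\exp(T(\frac12\frac{d^2}{dx^2}-W))$ at $(x,x)$ is
$$(2\pi T)^{-1/2}\,\mathbb E\exp\Big(-\int_0^TW(x+B^T_t)\,dt\Big).$$

*Gaussian measures* [Bog98]. A centred Gaussian vector $Z$ in a separable Banach space has the following properties.

- Its law is log-concave.
- $\mathbb Ee^{\epsilon\|Z\|^2}<\infty$ for small $\epsilon>0$ (Fernique).
- As $x\to\infty$, $Z/x$ satisfies the large deviation principle at speed $x^2$. The rate function is half the squared Cameron–Martin norm, and has compact sublevel sets.
- A continuous quadratic form $Q\ge0$ is of trace class on the Cameron–Martin space. If its eigenvalues are less than $1$, then $\mathbb Ee^{Q(Z)/2}=\det(I-Q)^{-1/2}$.

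Let $\mathcal X$ be the completion of $C^\infty(S^1)/\mathbb R$ for the Hölder seminorm $\|\cdot\|$ of exponent $1/3$. Modulo constants, $B$ is a rotation-invariant Gaussian vector in $\mathcal X$. Its Cameron–Martin space is $\mathcal H=H^1(S^1)/\mathbb R$, with $\langle u,v\rangle=\int u'v'$. We write $\mathcal N(u)=\min_\alpha\|u-\alpha\|_\lambda$, so that $M_\lambda=\mathcal N(B)$.

### A.2 Preliminary results

The next three lemmas prepare the upper tail. We follow the Laplace method for Gaussian measures, which Fatalov [Fat03] applied to $L^\lambda$ norms on an interval. There, too, the linearized equation is solved explicitly. Here we must also handle the minimum over $\alpha$ and a whole circle of extremal paths.

**Lemma 1.** *The minimum of $\langle u,u\rangle$ subject to $\mathcal N(u)=1$ is the number $\Lambda$ of Theorem 1. The minimizers are the rotations of an odd function $w$, positive on $(0,\frac12)$ and symmetric about $\frac14$. This function satisfies $\|w\|_\lambda=1$ and*
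$$-w''=\Lambda\zeta,\qquad w'^2=\tfrac{2\Lambda}\lambda\big(K-|w|^\lambda\big),\qquad\text{where }\zeta=|w|^{\lambda-1}\operatorname{sgn}w,\quad K=1+\tfrac\lambda2. \tag{5}$$
*Moreover,*
$$\frac{\|w''\|_2^2}\Lambda=\frac{4(\lambda+2)}\lambda\,\beta\big(\tfrac1\lambda\big)\,\beta\big(2-\tfrac1\lambda\big). \tag{6}$$

*Proof.* A minimizer $w$ exists by compactness. Call the minimum $\Lambda$, and choose the additive constant so that $\|w\|_\lambda=1$. By Hahn–Banach, there is $\zeta$ of norm one in the dual of $L^\lambda$ with $\int\zeta=0$ and $\int\zeta w=1$. Necessarily $\zeta=|w|^{\lambda-1}\operatorname{sgn}w$ where $w\ne0$.

For every $v$ we have $\int\zeta v\le\mathcal N(v)\le\Lambda^{-1/2}\|v'\|_2$, with equality at $w$. Hence $-w''=\Lambda\zeta$. It follows that $\frac12w'^2+\frac\Lambda\lambda|w|^\lambda$ is constant. Integrating over the circle identifies the constant and gives the second equation in (5).

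Since $\int\zeta=0$, the function $w$ has zeros. By (5) they are simple, and $w$ consists of $2k$ congruent symmetric arches of alternating signs. If $k>1$, the function $w(t/k)$ has the same value of $\mathcal N$ and a smaller norm in $\mathcal H$. So $k=1$, which determines $w$ up to rotation.

The duration of half an arch is
$$\tfrac14=\int_0^{K^{1/\lambda}}\frac{dw}{\sqrt{2\Lambda(K-w^\lambda)/\lambda}}=\frac{K^{1/\lambda-1/2}}{\sqrt{2\lambda\Lambda}}\,\beta\big(\tfrac1\lambda\big),$$
which gives $\Lambda$. The same substitution shows that $|w|^\lambda/K$ has the $\mathrm{Beta}(\frac1\lambda,\frac12)$ distribution under Lebesgue measure. Since $\|w''\|_2^2=\Lambda^2\int|w|^{2\lambda-2}$, formula (6) follows. ∎

For $\lambda=1$ we get $\Lambda=48$ and $w(t)=24t(\frac12-t)$ on $[0,\frac12]$.

Define a finite measure $\sigma$ by $d\sigma=(\lambda-1)|w|^{\lambda-2}dt$ if $\lambda>1$, and $\sigma=\frac16(\delta_0+\delta_{1/2})$ if $\lambda=1$. Put
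$$Q(z)=\Lambda\min_\alpha\int(z-\alpha)^2\,d\sigma .$$

**Lemma 2.** *If $\int\zeta z=0$, then $\mathcal N(w+z)=1+\frac{Q(z)}{2\Lambda}+o(\|z\|^2)$ as $\|z\|\to0$.*

*Proof.* Take $z$ of mean zero and put $\delta=\|z\|\ge\|z\|_\infty$. The convex function $\alpha\mapsto\int|w+z-\alpha|^\lambda$ has a minimizer in $[-\delta,\delta]$, as one sees by comparing its slopes at $\pm\delta$ with $\int\zeta=0$. So let $v=z-\alpha$ with $|\alpha|\le\delta$, and set
$$\rho=\tfrac1\lambda\big(|w+v|^\lambda-|w|^\lambda\big)-\zeta v .$$
As $\int\zeta v=0$, it suffices to prove that $\int\rho=\frac12\int v^2d\sigma+o(\delta^2)$, uniformly in $v$.

If $\lambda\ge2$, this is Taylor's formula.

If $1<\lambda<2$, Taylor's formula applies outside any neighbourhood of the two zeros of $w$. Near these zeros, homogeneity gives $0\le\rho\le C|w|^{\lambda-2}v^2$. Since $|w|^{\lambda-2}$ is integrable, a small neighbourhood contributes an arbitrarily small multiple of $\delta^2$.

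If $\lambda=1$, then $\rho=2(-\zeta v-|w|)^+$ vanishes unless $t$ is within $O(\delta)$ of a zero $t_0$. There, $v=v(t_0)+O(\delta^{4/3})$ and $|w|=12|t-t_0|+O(\delta^2)$. Each zero therefore contributes $v(t_0)^2/12+O(\delta^{7/3})$. ∎

**Lemma 3.** *On the orthogonal complement of $w$ in $\mathcal H$, the largest eigenvalue of $Q$ is $1$. It is simple, with eigenvector $w'$. The other eigenvalues $q_j$ satisfy*
$$\prod_j(1-q_j)=\frac1{3\lambda-2}.$$

*Proof.* If $\lambda=1$, then $Q(z)=4(z(\frac12)-z(0))^2=\langle z,w'\rangle^2/\langle w',w'\rangle$, and the claim is clear.

Let $\lambda>1$. The eigenvalues of $Q$ on $\mathcal H$ are the numbers $(\lambda-1)/\nu$, where $\nu$ runs over the nonzero periodic eigenvalues of
$$Lz=-\frac{z''}{\Lambda|w|^{\lambda-2}}\quad\text{in }L^2(\sigma).$$
Parity about $0$ and about $\frac14$ splits this into four problems on $[0,\frac14]$, with a Dirichlet or Neumann condition at each end. Put $\nu(m)=m(2m+\lambda-2)/\lambda$. By (5),
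$$Lw^m=\nu(m)\,w^m-\tfrac{2K}\lambda m(m-1)\,w^{m-\lambda},$$
$$L(w'w^m)=\nu\big(m+\tfrac\lambda2\big)\,w'w^m-\tfrac{2K}\lambda m(m-1)\,w'w^{m-\lambda}.$$

Consider the four spaces obtained by multiplying the polynomials in $w^\lambda$ by $1$, $w$, $w'$ and $ww'$. They satisfy the four pairs of boundary conditions, and each is dense in $L^2([0,\frac14],\sigma)$. The last terms above vanish for $m=0$ and $m=1$. Thus $L$ acts triangularly on each space, with distinct diagonal entries. The complete periodic spectrum is therefore given by the two sequences
$$\nu(j\lambda/2)\quad\text{and}\quad\nu(1+j\lambda/2),\qquad j\ge0 .$$

The values $\nu(0)=0$, $\nu(1)=1$ and $\nu(\lambda/2)=\lambda-1$ correspond to the constants, to $w$ and to $w'$. All remaining terms have $m>\lambda/2$, hence $\nu(m)>\lambda-1$. For these terms,
$$1-\frac{\lambda-1}{\nu(m)}=\frac{\chi(m)}{\chi(m+\lambda/2)},\qquad \chi(m)=\frac{m-\lambda/2}{m+\lambda/2-1}.$$
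The two products telescope, and $\chi(\lambda)\,\chi(1+\frac\lambda2)=\frac\lambda{3\lambda-2}\cdot\frac1\lambda$. ∎

### A.3 Proof of Theorem 1

**Part (i).** For a loop $\omega$ of duration $T$, put $A=\int_0^TV(\omega)$ and $D=\int_0^TV'(\omega)$. Define a measure on loops by
$$\mathcal L_T[\Psi]=(2\pi T)^{-1/2}\int_{\mathbb R}\mathbb E\,\Psi(x+B^T)\,dx .$$
The function $x\mapsto A(x+B^T)$ is convex and coercive, with derivative $D$ almost everywhere. Hence
$$e^{-s\min_xA}=\frac s2\int_{\mathbb R}|D|\,e^{-sA}\,dx.$$
Taking expectations and using Brownian scaling, we obtain
$$\mathbb E\exp\big(-sT^{1+\lambda/2}M_\lambda^\lambda\big)=\frac s2\sqrt{2\pi T}\;\mathcal L_T\big[|D|e^{-sA}\big]. \tag{7}$$

By Feynman–Kac, $Z_s(\varepsilon)=\mathcal L_1[e^{-sA-\varepsilon D}]$. This is finite for all real $\varepsilon$, so it is entire. The symmetry $\omega\mapsto-\omega$ gives $Z_s(iy)=\mathcal L_1[e^{-sA}\cos yD]$. It remains to insert $|D|=\frac1\pi\int_{\mathbb R}(1-\cos yD)\,y^{-2}dy$ in (7) with $T=1$.

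**Part (ii).** We first remove the rotations. Let $e_s=\sin(2\pi t)/(\sqrt2\pi)$ and $e_c=\cos(2\pi t)/(\sqrt2\pi)$, which are orthonormal in $\mathcal H$. The corresponding coordinates $\xi_s,\xi_c$ are continuous on $\mathcal X$. The remaining part of $B$ is independent of these coordinates and has a rotation-invariant law. Polar coordinates in the plane $(\xi_s,\xi_c)$ thus give
$$\mathbb P(M_\lambda>x)=\sqrt{2\pi}\;\mathbb E\big[\xi_s^+\,;\,\mathcal N(B^\circ)>x\big],\qquad B^\circ=B-\xi_ce_c. \tag{8}$$

We have $\langle w,e_c\rangle=0$ and $\gamma:=\langle w,e_s\rangle=\Lambda\int\zeta e_s>0$. So $w$ is the only minimizer in Lemma 1 with $\xi_c=0$ and $\xi_s\ge0$. Fix a small $\delta>0$. By the large deviation principle and Hölder's inequality, restricting (8) to the event
$$\|B^\circ-xw\|<\delta x \tag{9}$$
causes an error $O(e^{-(\Lambda/2+\eta)x^2})$, for some $\eta>0$.

Write $B^\circ=Yw+Z$, where $Y=\int\zeta B^\circ$ is centred Gaussian with variance $1/\Lambda$. The vector $Z$ is independent of $Y$ and has Cameron–Martin space $\mathcal H_0=\{w,e_c\}^\perp$. Substitute $Y=x+t/(\Lambda x)$. The law of $Y$ becomes
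$$\frac{e^{-\Lambda x^2/2}}{\sqrt{2\pi\Lambda}\,x}\;e^{-t-t^2/(2\Lambda x^2)}\,dt .$$
For fixed $(t,Z)$ and $x\to\infty$, condition (9) eventually holds and $\xi_s/x\to\gamma$. By Lemma 2,
$$\Lambda x\,\big(\mathcal N(B^\circ)-x\big)\longrightarrow t+\tfrac12Q(Z).$$

We now check domination. On (9), the ratio $\xi_s^+/x$ is bounded, while $|Y/x-1|$ and $\|Z\|/x$ are $O(\delta)$. By Lemma 2, the inequality $\mathcal N(B^\circ)>x$ then forces
$$t\ge-\tfrac12Q(Z)-\epsilon\|Z\|^2,$$
where $\epsilon\to0$ with $\delta$. Since $\langle w',e_c\rangle=2\pi\gamma\neq0$, the vector $w'$ is not in $\mathcal H_0$. By Lemma 3, the largest eigenvalue of $Q$ on $\mathcal H_0$ is therefore less than $1$. Hölder's inequality and Fernique's theorem give $\mathbb Ee^{Q(Z)/2+\epsilon\|Z\|^2}<\infty$ for small $\epsilon$. Dominated convergence now yields
$$e^{\Lambda x^2/2}\,\mathbb P(M_\lambda>x)\longrightarrow\frac\gamma{\sqrt\Lambda}\,\mathbb Ee^{Q(Z)/2}=\frac\gamma{\sqrt\Lambda}\,{\det}_{\mathcal H_0}(I-Q)^{-1/2}.$$

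To compute this determinant, we use the cofactor identity $\det_{e^\perp}J=\det J\cdot\langle J^{-1}e,e\rangle$ for a unit vector $e$. Apply it in $w^\perp$ with $e=e_c$ and $J=I-Q+\epsilon\Pi$, where $\Pi$ is the orthogonal projection on $w'$. Letting $\epsilon\to0$ and using Lemma 3, we find
$${\det}_{\mathcal H_0}(I-Q)=\frac1{3\lambda-2}\cdot\frac{(2\pi\gamma)^2}{\|w''\|_2^2}.$$
The limit above is thus $\sqrt{3\lambda-2}\,\|w''\|_2/(2\pi\sqrt\Lambda)$, which equals $C_\lambda$ by (6).

**Part (iii).** Since $|V'|\le C(1+V)$, analytic perturbation theory for forms [Kat66, Ch. VII] applies to $H+\varepsilon V'$. For small real $\varepsilon$, the lowest eigenvalue $E(\varepsilon)$ is analytic and uniformly separated from the others. It is even in $\varepsilon$ by symmetry.

Differentiating $H\varphi=E\varphi$ gives $(H-E)\varphi'=-V'\varphi$. The first-order correction to the eigenfunction is therefore $\varphi'$, and
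$$E(\varepsilon)=E+\varepsilon^2\int\varphi V'\varphi'+o(\varepsilon^2)=E-\tfrac12\kappa\varepsilon^2+o(\varepsilon^2).$$
The spectral gap and the local boundedness of $Z_1$ show that, uniformly for small $\varepsilon$,
$$\mathcal L_T[e^{-A-\varepsilon D}]=\operatorname{Tr}e^{-T(H+\varepsilon V')}\sim e^{-TE(\varepsilon)}\qquad(T\to\infty).$$

Under the probability proportional to $e^{-A}d\mathcal L_T$, the moment generating function of $D/\sqrt T$ consequently tends to that of a centred Gaussian of variance $\kappa$. The mean of $|D|$ is then equivalent to $\sqrt{2\kappa T/\pi}$. So the right-hand side of (7), with $s=1$, is equivalent to $\sqrt\kappa\,Te^{-ET}$. In other words,
$$\mathbb Ee^{-sM_\lambda^\lambda}\sim\sqrt\kappa\,s^be^{-Es^b}\qquad(s\to\infty). \tag{10}$$

We invert (10) by exponential tilting and log-concavity, as in the Tauberian arguments of [FY83, BKS95]. The function $x\mapsto\mathbb P(M_\lambda\le x)$ is nondecreasing and log-concave. Hence so is $P(u)=\mathbb P(M_\lambda^\lambda\le u)$. Let $U_s$ have the log-concave density
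$$u\mapsto se^{-su}P(u)\big/\mathbb Ee^{-sM_\lambda^\lambda},$$
and put $m=Ebs^{b-1}$ and $v=Eb(1-b)s^{b-2}$. Apply (10) at $s$ and at $s-t/\sqrt v$, and expand the exponent to second order. This gives $\mathbb Ee^{t(U_s-m)/\sqrt v}\to e^{t^2/2}$ for every real $t$.

Log-concave densities that converge weakly to a Gaussian converge uniformly [CS10, Prop. 2]. Evaluating at the centre, we obtain
$$P(m)\sim\frac{e^{sm}\sqrt\kappa\,s^{b-1}e^{-Es^b}}{\sqrt{2\pi v}}=\sqrt{\frac{\kappa s^b}{2\pi Eb(1-b)}}\;e^{-(1-b)Es^b}.$$
The choice $m=x^\lambda$ corresponds to $s^b=\tau/x^2$, which proves (iii). ∎

### A.4 Proof of Theorem 2

**The transform.** Almost surely, the occupation measure of $B$ has no atoms and its support is an interval. For $u\in(0,1)$ there is thus a unique level $q(u)$ above which $B$ spends time $u$, and $q$ is continuous. Put $a(u)=\int_0^1|B-q(u)|$. Then $a$ is continuous and bounded by the range of $B$, and $a(\frac12)=M_1$.

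We use the classical cyclic shift of the bridge; see [Cha00] for its relation to conditioning on occupation times. Let $t_0$ be uniform on $S^1$ and independent of $B$. Then $B(t_0+\cdot)-B(t_0)$ is again a bridge. Given $B$, the time $U$ that $B$ spends above $B(t_0)$ is uniform, and $B(t_0)=q(U)$. Therefore
$$\Big(\int_0^1|B|,\ \int_0^1\mathbf 1_{B>0}\Big)\overset{\text{law}}=\big(a(U),U\big),\qquad U\text{ uniform and independent of }B. \tag{11}$$

Next we apply Kac's method, as in [She82, PW96]. For $r_\pm>0$, take the potential $W=\sqrt2|x|+r_+\mathbf 1_{x>0}+r_-\mathbf 1_{x<0}$. The solutions of $\frac12\psi''=W\psi$ that decay at $\pm\infty$ are proportional to $\mathrm{Ai}(r_\pm+\sqrt2|x|)$ on the corresponding half-lines. The Green function at $(0,0)$ is thus $\sqrt2/(\Phi(r_+)+\Phi(r_-))$.

By Feynman–Kac, this Green function is also the integral over $T$ of the bridge expectation. The zeros of $\mathrm{Ai}$ are negative, so after clearing the denominator the identity extends analytically to $\operatorname{Re}r_\pm>0$. With $r_\pm=r\pm iy$, scaling and (11) give
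$$\frac1{\operatorname{Re}\Phi(r+iy)}=\int_0^\infty\frac{e^{-rT}}{\sqrt{\pi T}}\int_0^1e^{-iyT(2u-1)}\,\mathbb Ee^{-\sqrt2T^{3/2}a(u)}\,du\,dT .$$
Without the term $\sqrt2|x|$, the same computation gives $1/\operatorname{Re}\sqrt{r+iy}$, with the expectation replaced by $1$. Subtract the two identities and put $v=T(2u-1)$:
$$\frac1{\operatorname{Re}\sqrt{r+iy}}-\frac1{\operatorname{Re}\Phi(r+iy)}=\frac1{2\sqrt\pi}\int_{\mathbb R}e^{-iyv}\,\Theta(v)\,dv, \tag{12}$$
where
$$\Theta(v)=\int_{|v|}^\infty e^{-rT}\,T^{-3/2}\;\mathbb E\Big[1-e^{-\sqrt2T^{3/2}a(\frac12+\frac v{2T})}\Big]dT .$$
The last integrand is at most $Ce^{-rT}$, so $\Theta$ is continuous and integrable.

The standard Airy asymptotics give the following expansion, uniformly in $|\arg z|\le\pi/2$:
$$\Phi(z)\sim\sqrt z-\sum_{j\ge1}(-1)^jc_j\,z^{(1-3j)/2}\qquad(|z|\to\infty). \tag{13}$$
The recursion for $c_j$ follows from $\Phi^2-\Phi'=z$. In particular, the left-hand side of (12) is $O(y^{-2})$. Fourier inversion at $v=0$ is therefore valid, and gives (2).

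**The moments.** By Fernique's theorem, $M_1$ has exponential moments of all orders, so its moments determine its law. As $r\to\infty$, Taylor's formula shows that the left-hand side of (2) has the asymptotic expansion
$$\sum_{k\ge1}(-1)^{k+1}\frac{2^{k/2}\,\mathbb EM_1^k}{k!}\,\Gamma\Big(\frac{3k-1}2\Big)\,r^{-(3k-1)/2}.$$

On the right-hand side, write $r+iy=\rho e^{2i\theta}$ with $|\theta|<\pi/4$. Then $\rho=r/\cos2\theta$ and $dy=2r\,d\theta/\cos^22\theta$. As $\cos\theta\ge1/\sqrt2$, the real part of (13) can be inverted uniformly in $\theta$:
$$\frac1{\operatorname{Re}\Phi}\sim\sum_{k\ge0}(-1)^kR_k(\theta)\,\rho^{-(3k+1)/2}.$$
The remainder after the term of index $k$ integrates over $y$ to $O(r^{-(3k+2)/2})$. Comparing the two expansions proves (3).

Let $I_k$ be the integral in (3), and write $v=\cos2\theta$. We have $c_2=\frac5{32}$ and $c_3=\frac{15}{64}$.

- Since $4R_1=2-\sec^2\theta$, we get $I_1=(\pi-2)/4$.
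- The substitution $\sqrt2\sin\theta=\sin\phi$, for which $v=\cos^2\phi$, gives
$$I_2=\frac1{4\sqrt2}\int_{-\pi/2}^{\pi/2}v^2\Big(5v-\frac{13}2+\frac{17}{4(1+v)}+\frac1{(1+v)^2}\Big)d\phi=\frac\pi4\Big(\frac32-\sqrt2\Big).$$
- We have $64v^3R_3=240v^6-200v^5-56v^4+42v^3-8v^2+4v-4v/(1+v)^2$, so $I_3=(25\pi-76)/64$.

**The tails.** For $\lambda=1$ we have $\Lambda=48$ and $C_1=2\sqrt3/\pi$. The ground state is proportional to $\mathrm{Ai}(2^{1/3}(|x|-E))$, and $\varphi'(0)=0$ gives $E=2^{-1/3}|a_1'|$. Multiplying $H\varphi=E\varphi$ by $\varphi'$ and integrating over $(0,\infty)$ gives $\kappa=2\varphi(0)^2=1/E$. Now (4) follows from Theorem 1. ∎

### A.5 Proof of Theorem 3

**Part (i).** Let $S_{(0)}\le\dots\le S_{(N-1)}$ be the ordered values of $S_0=0,S_1,\dots,S_{N-1}$. For independent, identically distributed increments, Wendel's identity for order statistics [Wen60] and Kac's formula for the expected maximum [Kac54] give
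$$\mathbb ES_{(k)}=\sum_{j=1}^k\frac{\mathbb ES_j^+}j-\sum_{j=1}^{N-1-k}\frac{\mathbb ES_j^-}j .$$
This extends to exchangeable increments. Indeed, apply it to the law $\sum_{i=1}^{N-1}t_i\delta_{x_i}$ and write both sides as homogeneous polynomials of degree $N-1$ in the $t_i$. The coefficient of $t_1\cdots t_{N-1}$ gives the identity for a uniform permutation of the $x_i$.

In our case $S_N=0$. Hence $\mathbb ES_k=0$, and $S_{N-k}$ has the law of $-S_k$. It follows that
$$\mathbb E\big(S_{(k)}-S_{(k-1)}\big)=\frac{N\,\mathbb E|S_k|}{2k(N-k)} .$$
The infimum in (1) is attained at a median, so
$$\mathrm{CEMD}(f,g)=\frac1N\sum_{k=1}^{N-1}\min(k,N-k)\big(S_{(k)}-S_{(k-1)}\big).$$
Taking expectations proves (i).

**Part (ii).** Let $X$ be the difference of the empirical distribution functions of two independent uniform samples of size $n$, viewed as a function on $S^1$. For a probability measure $\rho$ on $S^1$, put
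$$J(\rho)=\mathbb E\inf_\alpha\int|X-\alpha|\,d\rho .$$
If the sampling law has distribution function $F$, then (1) gives $\mathbb E\,\mathrm{CEMD}(f_n,g_n)=J(\rho)$, where $\rho$ is the image of Lebesgue measure under $F$. The functional $J$ is the expectation of an infimum of linear functionals, and it is rotation invariant. Averaging $\rho$ over all rotations therefore gives $J(\rho)\le J(\mathrm{Leb})=:m_n$.

To compute $m_n$, round the uniform samples to $N$ bins. This changes the distance by at most $1/N$, and (i) applies. Letting $N\to\infty$ gives
$$m_n=\int_0^{1/2}\frac{\mathbb E|X(u)|}{1-u}\,du .$$
The variable $nX(u)$ is the position $W_n$ of a walk whose steps equal $+1$ and $-1$ with probability $u(1-u)$ each, and $0$ otherwise. For this walk,
$$\mathbb E|W_{j+1}|-\mathbb E|W_j|=2u(1-u)\,\mathbb P(W_j=0),\qquad \sum_{j\ge0}z^j\,\mathbb P(W_j=0)=\frac1{\sqrt{(1-z)(1-z(1-2u)^2)}},$$
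the second identity following by Fourier inversion. Hence
$$\sum_{n\ge1}2n\,m_nz^n=\frac{z}{(1-z)^{3/2}}\int_0^{1/2}\frac{4u\,du}{\sqrt{1-z(1-2u)^2}}=\left[\frac1{1-z}+\frac{\sqrt z\arcsin\sqrt z}{(1-z)^{3/2}}\right]-\frac1{(1-z)^{3/2}} .$$
The bracket equals $\sum_{n\ge0}z^n/p_n$, and $(1-z)^{-3/2}=\sum_{n\ge0}(2n+1)p_nz^n$. Comparing coefficients completes the proof. ∎
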